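\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,tcolorbox,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Effective Sample Size of\\ Graph-Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many independent examples is a sample worth when all that is known about it is a dependency graph $G$? The known bounds are the independence number $\alpha(G)$ and the clique cover number, which are exponentially far apart on almost all graphs. We show that the answer is exactly $\alpha(G)$ on every graph: some classification problem is solved almost perfectly from $\alpha(G)+1$ independent examples, and hardly better than by guessing from a $G$-dependent sample. For distribution-free learning from $n$ examples, we construct an unlearnable class of VC dimension $O(\alpha(G)^3\log^5 n)$ on every graph, and $O(\alpha(G)\log n)$ on random graphs. For finite classes a superlinear power of $\alpha(G)$ is unavoidable: on some graphs, Hoeffding's inequality holds with a polynomially better exponent than the one given by the fractional chromatic number.
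\end{abstract}

\section{Introduction}

Training examples that share a user, a document or a location are not independent. A dependency graph $G$ on the $n$ examples records which of them may interact: two groups with no edge between them are independent, and nothing else is assumed \cite{ZLWW,ZA}. The standard analysis, due to Janson \cite{Janson}, covers the graph with independent sets and gives Hoeffding's inequality with $n$ replaced by $n/\chi_f(G)$, where $\chi_f$ is the fractional chromatic number. Rademacher \cite{UAG}, PAC-Bayes \cite{RSS} and variance-dependent \cite{RA} generalization bounds follow the same route; see the survey \cite{ZA}. As $n/\chi_f(G)$ never exceeds the independence number $\alpha(G)$, this sample size is already attained by keeping a largest independent set and discarding everything else.

There are good reasons to expect the discarded examples to be useful. A uniformly random graph has $\alpha(G)\approx2\log_2 n$. Yet the variance of an empirical mean on it is $O(n^{-1/2})$, as with $\sqrt n$ independent examples, because the normalized covariance matrix is feasible for the semidefinite program that defines the Lov\'asz number of the complement \cite{Lovasz,Juhasz}. If in addition the examples are functions of independent sources, each shared within a clique, then exponential bounds hold with a sample size of order $n/\log n$ \cite{Finner,WGR}. In the other direction, the only general obstruction we know of partitions the graph into cliques and repeats one example on each. It matches $\alpha(G)$ on perfect graphs, but leaves order $n/\log n$ independent examples on a random graph. The amount of data that a dependency graph guarantees has thus remained undetermined, with an exponential gap that no construction from independent sources can close.

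\textbf{Contributions.} We prove that the effective sample size of every graph is exactly $\alpha(G)$ (Theorem~\ref{th:exact}). The proof starts from a random union of vertex sets, which violates the required independence, and cancels the violations exactly with a signed correction small enough to leave a probability measure. We then show that the threshold for distribution-free learning, in terms of VC dimension, lies between $\Omega(\alpha(G))$ and $O(\alpha(G)^3\log^5n)$ on every graph. It is within a factor $O(\log n)$ of $\alpha(G)$ on random graphs, and on all graphs under the weaker notion of dependency graph used in the Lov\'asz local lemma (Theorem~\ref{th:vc}). Finally, we construct graphs on which Hoeffding's inequality holds with sample size $\alpha(G)^{3/2}$ up to logarithms, so that Janson's inequality is loose by a polynomial factor (Theorem~\ref{th:beyond}).

The question behind the first two results is how likely events with a given dependency graph can be to occur all together. The opposite question, how unlikely, was settled by Shearer \cite{Shearer,SS}, and the analogue for $k$-wise independent events is studied in \cite{BGP}.

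\textbf{Organization.} Section~\ref{sec:frame} sets up the problem and two tools. Section~\ref{sec:main} proves the three results, and Section~\ref{sec:end} states what remains open.

\section{Framework and Definitions}
\label{sec:frame}

Let $G$ be a graph on a set $V$ of $n$ vertices. Two subsets of $V$ are \emph{separated} if they are disjoint and no edge joins them. A set is \emph{disconnected} if it is the union of two nonempty separated sets. We write $\alpha(U)$ for the largest size of an independent subset of $U$, $\alpha=\alpha(V)$, and $N[v]$ for $v$ together with its neighbours.

\subsection{Graph-dependent samples and Learning Objective}

\begin{defi}
A family $(Z_v)_{v\in V}$ is \emph{$G$-dependent} if $(Z_v)_{v\in A}$ and $(Z_v)_{v\in B}$ are independent for all separated $A,B$. It is \emph{weakly $G$-dependent} if this holds whenever $|A|=1$. A \emph{$G$-sample} from $P$ is a $G$-dependent family in which every $Z_v$ has law $P$.
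\end{defi}

The first notion is that of \cite{ZLWW,ZA}. The second is enough for the bounds based on colourings. Both are preserved when independent families are combined vertex by vertex. A random set $T\subseteq V$ is called $G$-dependent if its indicators are.

The risk of a classifier $h$ under a distribution $P$ on $\mathcal X\times\{-1,1\}$ is $\cL_P(h)=P(h(X)\ne Y)$. A \emph{problem} is a set $\cP$ of such distributions on a finite $\mathcal X$. A learner knows $G$ and $\cP$, may be randomized, and may output any classifier. Let
\[
R_G(\cP)=\inf_{\hat h}\ \sup_{P\in\cP}\ \sup_{G\text{-samples }Z\text{ from }P}\E\,\cL_P(\hat h(Z)),
\]
and let $R_N(\cP)$ be the same minimax risk with $N$ independent examples. For a class $\cH$ of classifiers, $R_G(\cH)$ refers to the set of all $P$ under which some member of $\cH$ has risk zero.

\begin{defi}
The \emph{effective sample size} of $G$ is the largest $N$ such that $R_G(\cP)\le R_N(\cP)$ for every problem $\cP$.
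\end{defi}

It is at least $\alpha$, since the examples on an independent set are mutually independent. All our hard problems have the following form. For $\mu\in(0,1/2]$, let $Q_\mu$ give mass $\mu,1-2\mu,\mu$ to $-1,0,1$. For $i\le M$, let $P_i$ be the law of $(X,Y)$ where $Y$ is a uniform sign, $X^{(i)}=Y$, and the other $M-1$ features are independent draws from $Q_\mu$. Put $\cP_{\mu,M}=\{P_1,\dots,P_M\}$.

\begin{pro}\label{pr:red}
Let $(\sigma_v)$ be $G$-dependent with marginals $Q_\mu$, and let $p=\Pb(\sigma_v=1\text{ for all }v)>0$. Then
\[
R_G(\cP_{\mu,M})\ge\frac12-\frac1{\sqrt{8\mu Mp}}.
\]
The same holds with weak dependence in the hypothesis and in the definition of $R_G$.
\end{pro}

\textbf{Proof.} Draw $i$ uniformly, independent uniform signs $Y_v$, and independent copies $\sigma^{(j)}$ of $\sigma$. Set $X_v^{(i)}=Y_v$ and $X_v^{(j)}=Y_v\sigma_v^{(j)}$ for $j\ne i$. As $Q_\mu$ is symmetric, this is a $G$-sample from $P_i$ for each fixed $i$.

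Let $\mathcal K$ be the set of features that equal the label on every example. The likelihood of $i$ is zero outside $\mathcal K$ and constant on $\mathcal K$, so the posterior is uniform on $\mathcal K$. Moreover $|\mathcal K|-1$ is binomial with parameters $M-1$ and $p$, whence $\E[1/|\mathcal K|]\le1/(Mp)$.

Under $P_i$, the features have density $\one\{x^{(i)}\ne0\}/(2\mu)$ with respect to $Q=Q_\mu^{\otimes M}$. Thus $1-2\cL_{P_i}(h)=\E_Q[h(X)X^{(i)}]/(2\mu)$ for every classifier $h$. The functions $X^{(i)}/\sqrt{2\mu}$ are orthonormal under $Q$, so Bessel's inequality gives $\sum_i(1-2\cL_{P_i}(h))^2\le1/(2\mu)$. The posterior mean of $1-2\cL_{P_i}(\hat h)$ is therefore at most $(2\mu|\mathcal K|)^{-1/2}$, and Jensen's inequality concludes. $\Box$

\medskip
To apply the proposition, it suffices to find a $G$-dependent set $T$ with $\Pb(v\in T)\le\mu$ for all $v$. Set $\sigma_v=1$ on $T$, and draw $\sigma_v$ independently outside $T$ so that its marginal is $Q_\mu$. Then $p\ge\Pb(T=V)$.

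\subsection{Local measures}

We work with signed measures on the subsets $T$ of $V$. Write $\delta_D$ for the unit mass at $D$, and $\|\nu\|$ for the total mass of $|\nu|$. Let $*$ be the bilinear product with $\delta_D*\delta_{D'}=\delta_{D\cup D'}$.

\begin{defi}
A signed measure $\nu$ is \emph{local} if $\nu\{T\supseteq U\}=0$ for every disconnected $U$.
\end{defi}

For such a measure and separated $A,B$, inclusion--exclusion gives
\begin{equation}\label{eq:both}
\nu\{T\text{ meets both }A\text{ and }B\}=\sum_{\emptyset\ne A'\subseteq A}\ \sum_{\emptyset\ne B'\subseteq B}(-1)^{|A'|+|B'|}\,\nu\{T\supseteq A'\cup B'\}=0.
\end{equation}
For $F\subseteq C$, let $[F,C]=\{U:F\subseteq U\subseteq C\}$. The measure $\sum_{J\subseteq F}(-1)^{|J|}\delta_{C\setminus J}$ gives $\{T\supseteq U\}$ mass one if $U\in[F,C]$, and zero otherwise. Hence, if $\mathcal I_D$ is a collection of pairwise disjoint intervals of subsets of $D$ that covers all disconnected subsets of $D$, then $\delta_D+\xi_D$ is local, where
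\begin{equation}\label{eq:xi}
\xi_D=-\sum_{[F,C]\in\mathcal I_D}\ \sum_{J\subseteq F}(-1)^{|J|}\delta_{C\setminus J}.
\end{equation}

\begin{pro}\label{pr:pos}
Let $\eta>0$, and let $\cA$ be a family of nonempty subsets of $V$, called atoms, with $V\in\cA$. Let each atom $D$ have a weight $w_D\in(0,1/2]$ and a signed measure $\xi_D$ such that $\delta_D+\xi_D$ is local. Assume that
\begin{itemize}
\item[(a)] every set in the support of $\xi_D$ is a union of distinct atoms $D_1,\dots,D_t$, $t\ge0$, with $w_D\le\eta\prod_iw_{D_i}$;
\item[(b)] $\eta\sum_{D\in\cA}\|\xi_D\|\le1/8$.
\end{itemize}
Then there is a $G$-dependent set $T$ with $\Pb(T=V)\ge w_V/2$ and $\Pb(T\ne\emptyset)\le2\sum_Dw_D$.
\end{pro}

\textbf{Proof.} Select each atom $D$ independently with probability $w_D$, and let $\pi_0$ be the law of the union of the selected atoms. Put $\lambda_D=-\ln(1-w_D)\le2w_D$ and $\xi=\sum_D\lambda_D\xi_D$.

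Let $S=D_1\cup\dots\cup D_t$ be as in (a). Conditionally on $D_1,\dots,D_t$ being selected, the union has law $\pi_0*\delta_S$. So $\pi_0*\delta_S\le\pi_0/\prod_iw_{D_i}\le(\eta/w_D)\pi_0$ pointwise. Summing and using (b) gives $\pi_0*|\xi|\le\pi_0/4$. It follows that $\|\xi\|\le1/4$ and that $|\pi_0*\xi^{*r}|\le4^{-r}\pi_0$ for all $r$. With $\xi^{*0}=\delta_\emptyset$, the signed measure
\[
\pi=e^{-\xi(2^V)}\sum_{r\ge0}\frac{\pi_0*\xi^{*r}}{r!}
\]
thus lies between $e^{-1/4}(2-e^{1/4})\pi_0\ge\pi_0/2$ and $e^{1/2}\pi_0\le2\pi_0$. In particular it is nonnegative, and it satisfies the two stated bounds.

For each $U$, the linear map $\nu\mapsto\nu\{T\cap U=\emptyset\}$ is multiplicative under $*$. Therefore
\[
\pi\{T\cap U=\emptyset\}=\exp\big(-\nu\{T\cap U\ne\emptyset\}\big),\qquad\nu=\sum_D\lambda_D(\delta_D+\xi_D).
\]
Taking $U=\emptyset$ shows that $\pi$ is a probability measure. As $\nu$ is local, \eqref{eq:both} gives $\pi\{T\cap(A\cup B)=\emptyset\}=\pi\{T\cap A=\emptyset\}\,\pi\{T\cap B=\emptyset\}$ for all separated $A,B$. The events $\{T\cap A'=\emptyset\}$, $A'\subseteq A$, are closed under intersection and generate $T\cap A$, and likewise for $B$. So $T\cap A$ and $T\cap B$ are independent. $\Box$

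\section{Sample Complexity Analyses}
\label{sec:main}

\subsection{The effective sample size}

If $T$ is $G$-dependent and contains each vertex with probability at most $\mu$, then $\Pb(T=V)\le\mu^\alpha$. The next proposition shows that this exponent cannot be improved on any graph.

\begin{pro}\label{pr:exact}
There is $c_n>0$, depending only on $n$, such that for every $\mu\in(0,1/2]$ some $G$-dependent set $T$ has $\Pb(T\ne\emptyset)\le\mu$ and $\Pb(T=V)\ge c_n\mu^\alpha$.
\end{pro}

\textbf{Proof.} Let every nonempty set be an atom. Put $\eta=4^{-n}/8$ and
\[
w_D=\mu^{\alpha(D)}\eta^{2|D|-1}.
\]
Define $\xi_D$ by \eqref{eq:xi}, using the intervals $[U,U]$ for disconnected $U\subseteq D$. Then $\sum_D\|\xi_D\|\le\sum_D3^{|D|}\le4^n$, which is (b).

A set $S$ in the support of $\xi_D$ lies in $A\cup B$ for some nonempty separated $A,B\subseteq D$. Let the $D_i$ be the nonempty sets among $S\cap A$ and $S\cap B$. They are separated, so $\sum_i\alpha(D_i)\le\alpha(D)$. They are disjoint proper subsets of $D$, so $\sum_i(2|D_i|-1)\le2|D|-2$. This gives (a). Proposition~\ref{pr:pos} yields $\Pb(T\neq\emptyset)\le2^{n+1}\eta\mu\le\mu$ and the claim with $c_n=\eta^{2n-1}/2$. $\Box$

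\begin{theo}\label{th:exact}
For every graph $G$ and every $\epsilon>0$ there is a problem $\cP$, with noiseless labels, such that
\[
R_{\alpha+1}(\cP)\le\epsilon\qquad\text{and}\qquad R_G(\cP)\ge\tfrac12-\epsilon.
\]
In particular, the effective sample size of $G$ equals its independence number.
\end{theo}

\textbf{Proof.} Take $\cP_{\mu,M}$ with $M=\lceil\mu^{-\alpha-3/2}\rceil$. By Proposition~\ref{pr:exact}, Proposition~\ref{pr:red} applies with $\mu Mp\ge c_n\mu^{-1/2}$. So its lower bound tends to $1/2$ as $\mu\to0$.

Given $\alpha+1$ independent examples and a test point, predict with the first feature that is nonzero on all these $\alpha+2$ points. Under $P_i$, feature $i$ qualifies and is correct. Another feature qualifies with probability at most $M(2\mu)^{\alpha+2}$, which tends to $0$. It remains to choose $\mu$ small enough. $\Box$

\subsection{Distribution-free learning}

The problem of Theorem~\ref{th:exact} is easy for independent examples because of its input distributions. To obtain a class of small VC dimension we take $\mu=1/2$, and we need a much better bound than $c_n$. We get it by using fewer intervals, and hence fewer atoms. They come from a query procedure in the spirit of the container method \cite{KW} and of Yannakakis's protocol \cite{Yannakakis}. Its analysis uses Shearer's entropy inequality.

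\begin{theo}[\cite{CGFS}]\label{th:shearer}
Let $(Z_u)_{u\in C}$ be finitely many finite-valued random variables, and let $R$ be a random subset of $C$ containing each element with probability at least $\beta$. Then $\sum_{S\subseteq C}\Pb(R=S)\,H(Z_S)\ge\beta H(Z_C)$.
\end{theo}

\begin{pro}\label{pr:poly}
For every graph with $n\ge2$, some $G$-dependent set $T$ has $\Pb(T\ne\emptyset)\le1/2$ and $\Pb(T=V)\ge\exp(-O(\alpha^3\log^5n))$, with a universal constant.
\end{pro}

\textbf{Proof.} Let $\Phi(D)$ be the binary logarithm of the number of independent subsets of $D$, the empty set included. It is monotone and subadditive, and $\alpha(D)\le\Phi(D)\le|D|$. Put
\[
\varphi=\Phi(V)\le\alpha\log_2(n+1),\qquad\tau=\frac1{1+4\log_2n},\qquad r(D)=\Phi(D)\big(1+4\log_2\Phi(D)\big),
\]
with $r(\emptyset)=0$. The function $r$ is monotone, and at least $1$ on nonempty sets.

Fix a nonempty $D\subseteq V$. The procedure below asks membership queries to an unknown set $U\subseteq D$. At any time, $F$ is the set of vertices answered positively, and $C$ is $D$ minus those answered negatively. Choices follow a fixed order of the vertices.

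\begin{tcolorbox}[title=Splitting procedure,colback=white,colframe=black,colbacktitle=white,coltitle=black,fonttitle=\bfseries,boxrule=0.2mm]
\begin{enumerate}
\item Go through $D$, and query each vertex that has no neighbour in the current $F$. If $F$ ends up empty, stop.
\item While some vertex of $C\setminus F$ has neighbours in two components of $F$, query it.
\item Let $F_1,\dots,F_t$ be the components of $F$. Let the \emph{cell} $C_i$ consist of $F_i$ and its neighbours in $C$. If $t=1$, stop.
\item Let $I_j$ be a uniformly random independent subset of $C_j$. For $v\in C_i$ put
\[
s(v)=\textstyle\sum_{j\ne i}\Pb(v\text{ has a neighbour in }I_j),\qquad s^*=\max_{v\in C}s(v).
\]
If $s^*\le\tau$, stop with a \emph{split}. Otherwise query a maximizer and return to step 2.
\end{enumerate}
\end{tcolorbox}

After step 1, every vertex of $C$ belongs to $F$ or has a neighbour in $F$, and this remains true. So the cells in step 3 partition $C$, and a vertex of $F_i$ has no neighbour in another cell. In particular $s$ vanishes on $F$, no vertex is queried twice, and the procedure ends. The sets $U$ that produce a given run form the interval $[F,C]$. A stop in step 1 means that $U$ is empty, and a stop in step 3 that $U$ is connected. Thus the splits give disjoint intervals that cover the disconnected subsets of $D$. We use them to define $\xi_D$ by \eqref{eq:xi}.

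\emph{Entropy bounds.} Put $\Psi=\sum_i\Phi(C_i)$. In step 4, for every $\rho\in(0,1]$ and every numbering of the cells,
\begin{equation}\label{eq:ent}
\Phi(C)\ge\rho(1-\rho s^*)\Psi\qquad\text{and}\qquad\Phi(C)\ge\Phi(C_1)+(1-s^*)\sum_{i\ge2}\Phi(C_i).
\end{equation}
To see this, draw the $I_j$ independently, and activate each cell independently with probability $\rho$. If cell $i$ is inactive, let $R_i=\emptyset$. Otherwise let $R_i$ be the set of its vertices with no neighbour in any active $I_j$, $j<i$. Each vertex of $C_i$ is in $R_i$ with probability at least $\rho(1-\rho s^*)$. The set $\bigcup_i(I_i\cap R_i)$ is independent in $G$, so its entropy in bits is at most $\Phi(C)$. By the chain rule and Theorem~\ref{th:shearer}, this entropy is at least
\[
\sum_iH\big(I_i\cap R_i\mid\text{activations},I_1,\dots,I_{i-1}\big)\ge\sum_i\rho(1-\rho s^*)\Phi(C_i).
\]
For $\rho=1$ we have $R_1=C_1$, which gives the second bound.

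\emph{Number of positive answers.} There are at most $\alpha$ in step 1. Each one in step 2 lowers the number of components, which never rises after step 1, so there are at most $\alpha$ of those. Call a positive answer in step 4 \emph{productive} if the next pass through step 2 gets only negative answers. All but at most $\alpha$ are productive.

Between two visits to step 3, cells only merge or lose vertices, so $\Psi$ does not increase. Initially $\Psi\le n\varphi$. A productive answer $v\in C_i$ removes the neighbours of $v$ from every other cell. It lowers $\Psi$ by
\[
\sum_{j\ne i}-\log_2\big(1-\Pb(v\text{ has a neighbour in }I_j)\big)\ge s^*>\tau.
\]
While $\Psi\ge2\varphi$, the choice $\rho=2\varphi/\Psi$ in \eqref{eq:ent} gives $s^*\ge\Psi/(4\varphi)$. Hence $\Psi$ falls below $2\varphi$ after at most $4\varphi\ln n+1$ productive answers, and at most $2\varphi/\tau$ more can follow. Every run thus has at most $\ell=O(\varphi\log n)$ positive answers. A run is determined by its final $F$, so there are at most $(n+1)^\ell$ runs and $\|\xi_D\|\le(2n+2)^\ell$.

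\emph{Progress at a split.} Let $C_1$ maximize $\Phi$ among the cells. Put $x=\Phi(D)$, $y=\sum_{i\ge2}\Phi(C_i)\ge1$ and $g=1+4\log_2x\le1/\tau$. By \eqref{eq:ent}, $\Phi(C_1)\le x-(1-\tau)y$. For $i\ge2$ this gives $\Phi(C_i)\le x/(2-\tau)\le2x/3$, and so $r(C_i)\le(g-2)\Phi(C_i)$. Therefore
\begin{equation}\label{eq:rank}
\sum_ir(C_i)\le\big(x-(1-\tau)y\big)g+y(g-2)=r(D)-y(2-\tau g)\le r(D)-1.
\end{equation}
Also $\alpha(C_i)\le\alpha(D)-1$, since a vertex of $F_j$, $j\ne i$, extends any independent subset of $C_i$.

\emph{The atoms.} The \emph{children} of $D$ are the nonempty sets $C_i\setminus J$, over all splits, all cells and all $J\subseteq F$. There are at most $\Lambda=n(2n+2)^\ell$ of them. Let $\cA$ consist of $V$ and its descendants. The independence number drops at each generation, so $|\cA|\le\Lambda^\alpha$. Put $\eta=\Lambda^{-\alpha-1}/8$ and $w_D=\eta^{r(D)}$. Then (b) holds. Each $C\setminus J$ is the disjoint union of the $C_i\setminus J$, so (a) follows from \eqref{eq:rank} and the monotonicity of $r$. Proposition~\ref{pr:pos} gives $\Pb(T\ne\emptyset)\le2|\cA|\eta\le1/2$ and
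\[
\log\frac1{\Pb(T=V)}\le\log2+r(V)\log\frac1\eta=O\big(\varphi\log n\cdot\alpha\varphi\log^2n\big)=O(\alpha^3\log^5n).\quad\Box
\]

When only small sets have to be made independent of their non-neighbours, a direct construction does better.

\begin{pro}\label{pr:gas}
Let $b\ge1$ be an integer, and let $\mathcal S_b$ be the family of subsets of $V$ all of whose components have at most $b$ vertices. There are random signs $(\sigma_v)$ with $\Pb(\sigma_v=1\text{ for all }v)=1/|\mathcal S_b|$, such that $\sigma_A$ is uniform and independent of $\sigma_B$ whenever $A,B$ are separated and $|A|\le b$.
\end{pro}

\textbf{Proof.} Draw $S$ uniformly from $\mathcal S_b$. Independently on each component of $S$, draw uniform signs conditioned to have product $-1$. Give independent uniform signs to the neighbours of $S$ outside $S$, and the sign $1$ to all remaining vertices. All signs equal $1$ exactly when $S=\emptyset$.

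For $U\subseteq V$, the expectation $\E[\prod_{u\in U}\sigma_u\mid S]$ vanishes unless every component of $S$ is either a component of $U$ or separated from $U$. In that case it equals $(-1)^c$, where $c$ counts the components of the first kind. If $U$ has a component of size at most $b$, then adding it to $S$ or removing it from $S$ pairs these sets $S$ with opposite signs. So $\E\prod_{u\in U}\sigma_u=0$. This applies to $U=A'\cup B'$ for all $\emptyset\ne A'\subseteq A$ and $B'\subseteq B$, which is the claim. $\Box$

\begin{theo}\label{th:vc}
Let $n\ge2$ and $0<\epsilon<1/2$. There is a finite class $\cH$ with
\[
R_G(\cH)\ge\tfrac12-\epsilon\qquad\text{and}\qquad\mathrm{VC}(\cH)\le\log_2|\cH|\le d+2\log_2(1/\epsilon)+1,
\]
where one can take
\begin{itemize}
\item[(i)] $d=O(\alpha^3\log^5n)$ for every graph;
\item[(ii)] $d=3b\log_2(n+1)$ for an integer $b\ge1$, if of any two separated sets one has at most $b$ vertices;
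\item[(iii)] $d=\alpha\log_2(en/\alpha)$ for every graph, if weakly $G$-dependent samples are allowed in $R_G$.
\end{itemize}
\end{theo}

\textbf{Proof.} In each case there is a family of uniform signs with the required dependence and $p\ge2^{-d}$. Case (i) is Proposition~\ref{pr:poly}. In case (ii), the signs of Proposition~\ref{pr:gas} are $G$-dependent. A member of $\mathcal S_b$ has at most $3b$ vertices: otherwise some of its components would have total size in $(b,2b]$, and the others total size above $b$. So $|\mathcal S_b|\le(n+1)^{3b}$. In case (iii) take $b=1$, so that $|\mathcal S_1|\le\sum_{i\le\alpha}\binom ni\le(en/\alpha)^\alpha$.

Let $M=\lceil2^d/\epsilon^2\rceil$, and let $\cH$ consist of the $M$ coordinate functions on $\{-1,1\}^M$. Each member of $\cP_{1/2,M}$ gives risk zero to one of them, and Proposition~\ref{pr:red} concludes. $\Box$

\subsection{Graphs on which colouring is not optimal}

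It is natural to guess that the bound on $\log_2|\cH|$ in case (iii) also holds for $G$-dependent samples. The next theorem refutes this.

\begin{theo}\label{th:beyond}
For every sufficiently large perfect square $k$ there is a graph with $n\le4k^{48}$ and $\alpha\le100k\ln k$ that has the following property. Every $G$-dependent family $(X_v)$ with values in $[0,1]$ and common mean $\theta$ satisfies, for all $\epsilon\in(0,1]$,
\[
\Pb\Big(\frac1n\sum_vX_v\le\theta-\epsilon\Big)\le4\exp\Big(-\frac{\epsilon^2k^{3/2}}{128}\Big).
\]
\end{theo}

The graph is a random block graph of a kind used in Ramsey theory \cite{BR,MV}. The proof runs a reversible resampling dynamics, as in Chatterjee's approach to concentration \cite{Chatterjee}. It shows that the empirical mean hardly moves for $k^{3/2}$ steps, because a large move leaves a trace that is visible in $k$ independent places.

\medskip
\textbf{Proof.} \emph{The graph.} Take a prime $q\in[k^{24},2k^{24}]$ and $V=\mathbb F_q^2$, so $n=q^2$. On each of the $q(q+1)$ lines, colour the points with $k$ colours, all choices being uniform and independent. Join two points if they have the same colour on the line through them. The $kq(q+1)$ colour classes are called \emph{blocks}. The $k$ blocks of a line are pairwise separated, so they carry mutually independent variables.

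A set of $a$ points is independent only if its points have distinct colours on each line. This has probability at most $\exp(-\binom a2/k)$, as every pair lies on exactly one line. By a union bound, $\alpha\le2k\ln n+2\le100k\ln k$ with probability tending to one.

Let $W_{uv}=\one\{u\sim v\}-1/k$ for $u\ne v$, and $W_{uu}=0$. For $u\ne u'$, the edges from $u$ and $u'$ to the points off their common line are independent, each of probability $1/k$. That line has only $q$ points. By Hoeffding's inequality and a union bound, we can fix a colouring for which, in addition,
\begin{equation}\label{eq:graph}
|N[u]|\le\frac{2n}k,\qquad|N[u]\cap N[u']|\le\frac{2n}{k^2},\qquad|(W^2)_{uu'}|\le q^{5/4}\qquad(u\ne u').
\end{equation}
If $f\in[-1,1]^V$ has $s$ nonzero entries, then $\|Wf\|_2^2\le sn+s^2q^{5/4}$. This is at most $2q^{21/4}$ in general, and at most $2q^{13/4}$ when $s\le q$.

Write $\av f=\frac1n\sum_uf_u$, and $\av f_K=\frac kq\sum_{u\in K}f_u$ for a block $K$. Each point lies in $q+1$ blocks and each edge in one. So for a uniformly random block, $\E\av f_K=\av f$ and
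\begin{equation}\label{eq:sampler}
\mathrm{Var}\av f_K\le\frac kq+\frac k{q^4}|f^\top Wf|\le3kq^{-3/8}\le3k^{-8}.
\end{equation}
For $x\in[0,1]^V$ and $v\in V$, let $c(x,v)=\av f$ and $c_K(x,v)=\av f_K$, where $f_u=x_uW_{uv}$. Note that $c_K(x,v)$ depends on $x$ only through its restriction to $K$. By the bounds on $\|Wf\|_2$, both quantities have mean square at most $2k^2q^{-3/4}$ over a uniform $v$. With $\gamma=k^{-3}$ we get, for all $x$ and $K$,
\begin{equation}\label{eq:rare}
\Pb_v\big(|c(x,v)|\ge\gamma\big)\le2k^{-10},\qquad\Pb_v\big(|c_K(x,v)|\ge\gamma\big)\le2k^{-10}.
\end{equation}

\emph{The dynamics.} Let $\pi$ be the law of $(X_v)$, $m=k^{3/2}$ and $j=\lceil\epsilon\sqrt k/128\rceil$. We may assume $m\epsilon^2\ge40$, as the bound is otherwise trivial. Draw $X^0\sim\pi$ and independent uniform vertices $\mathbf v=(v_1,\dots,v_{2m})$. Obtain $X^t$ from $X^{t-1}$ by redrawing the coordinates in $N[v_t]$ from their conditional law under $\pi$ given the others. Given $\mathbf v$, each step is reversible with respect to $\pi$, and each $X^t$ has law $\pi$.

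Let $Z_t=X^{t-1}_{v_t}$. Given $\mathbf v$ and $X^t,X^{t+1},\dots$, the state $X^{t-1}$ is obtained from $X^t$ by redrawing $N[v_t]$. Under $\pi$, coordinate $v_t$ is independent of the coordinates outside $N[v_t]$. So, given $\mathbf v$, the $Z_t$ are independent with mean $\theta$, and Hoeffding's inequality gives
\begin{equation}\label{eq:iid}
\Pb\Big(\frac1m\sum_{t\le m}Z_t\le\theta-\frac\epsilon4\Big)\le e^{-m\epsilon^2/8}.
\end{equation}

\emph{Many traces are unlikely.} Let $E_{\mathbf v}$ be the set of $x$ such that $|c(x,v_t)|\ge2\gamma$ for at least $j$ indices $t\le m$. Define $E_{\mathbf v,K}$ in the same way with $|c_K(x,v_t)|\ge\gamma$. By \eqref{eq:rare}, $\E_{\mathbf v}\pi(E_{\mathbf v,K})\le(2mk^{-10})^j\le k^{-8j}$. Call $K$ \emph{quiet} if $\pi(E_{\mathbf v,K})\le k^{-4j}$, and call $\mathbf v$ \emph{good} if at least $7/8$ of the blocks are quiet. By Markov's inequality, used twice, $\mathbf v$ is good with probability at least $1-8k^{-4}$.

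Fix a good $\mathbf v$ and $x\in E_{\mathbf v}$. By \eqref{eq:sampler} and Chebyshev's inequality, $x\in E_{\mathbf v,K}$ for all but a fraction $3jk^{-2}\le1/8$ of the blocks. So at least $3/4$ of the blocks are quiet and have $x\in E_{\mathbf v,K}$. At least half of the lines then contain $k/2$ or more such blocks. For a fixed line, the blocks are independent under $\pi$, so this event has $\pi$-probability at most $2^kk^{-2jk}$. Averaging over lines gives $\pi(E_{\mathbf v})\le2^{k+1}k^{-2jk}$. Hence
\begin{equation}\label{eq:trace}
\Pb\big(\mathbf v\text{ is good and }X^s\in E_{\mathbf v}\text{ for some }1\le s\le2m\big)\le4m2^kk^{-2jk}\le e^{-jk}\le e^{-m\epsilon/128}.
\end{equation}

\emph{Few traces force slow motion.} Whatever the value of $X^0$, the following hold together with conditional probability at least $1/2$:
\begin{itemize}
\item $\mathbf v$ is good and its entries are distinct;
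\item $|c(X^{t-1},v_t)|<\gamma$ for all $t\le m$;
\item $\frac1m\sum_{t\le m}(Z_t-\av{X^{t-1}})\le\epsilon/4$.
\end{itemize}
Indeed, the first fails with probability at most $8k^{-4}+4m^2/n$, and the second with probability at most $2mk^{-10}$ by \eqref{eq:rare}. The terms in the third are martingale differences of conditional variance at most $1/4$, so it fails with probability at most $4/(m\epsilon^2)\le1/10$.

Assume these three events, and that $X^s\notin E_{\mathbf v}$ for all $1\le s\le2m$. For $t\le m$ let $a_t=|\av{X^t}-\av{X^{t-1}}|$, which is at most $2/k$. Step $t$ changes only the coordinates in $N[v_t]$, so
\[
|c(X^t,v_t)|\ge(1-1/k)(a_t-1/n)-\gamma\ge a_t/2-2\gamma.
\]
If $a_t\ge16\gamma$, this is at least $a_t/4+2\gamma$. By \eqref{eq:graph}, each later step changes $c(\cdot,v_t)$ by at most $4/k^2$. So $|c(X^s,v_t)|\ge2\gamma$ for at least $a_tk^2/16$ times $s$, all in $[t,t+k/8]\subseteq[1,2m]$. Each time $s$ is counted for at most $j-1$ indices $t$. Therefore
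\[
\sum_{t\le m}a_t\le16\gamma m+\frac{16}{k^2}\cdot2m(j-1)\le\frac\epsilon4+\frac\epsilon4.
\]
If moreover $\av{X^0}\le\theta-\epsilon$, then $\av{X^{t-1}}\le\theta-\epsilon/2$ for all $t\le m$, and the event in \eqref{eq:iid} occurs. We have shown that $\frac12\Pb(\av{X^0}\le\theta-\epsilon)$ is at most the sum of the probabilities in \eqref{eq:iid} and \eqref{eq:trace}. $\Box$

\medskip
\textbf{Comments.} Any class of VC dimension $d$ is learned with expected excess risk $O(\sqrt{d/\alpha})$ from a largest independent set. Theorem~\ref{th:vc} is the converse at constant accuracy. For the random graph with edge probability $\beta\in[n^{c-1},1/2]$, where $c>0$ is fixed, a union bound shows that case (ii) applies with $b=\lceil3\beta^{-1}\ln n\rceil=O(\alpha)$, with probability tending to one. The threshold is then within $O(\log n)$ of $\alpha$. In particular, on almost all graphs some class of VC dimension $O(\log^2n)$ cannot be learned, whereas repeating examples on cliques requires dimension of order $n/\log n$.

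On the graphs of Theorem~\ref{th:beyond}, a union bound shows that with probability $1-\delta$, all members of a finite class $\cH$ have empirical risk within $\sqrt{128\ln(8|\cH|/\delta)/k^{3/2}}$ of their risk. Finite classes are thus learnable up to $\log|\cH|$ of order $(\alpha/\log n)^{3/2}$, while Janson's inequality stops at order $\alpha$. By Theorem~\ref{th:vc}(iii), this gain is impossible under weak dependence. The two usual definitions of a dependency graph therefore differ polynomially in what they allow one to learn.

\section{Conclusion and perspectives}
\label{sec:end}

A dependency graph guarantees the equivalent of exactly $\alpha(G)$ independent examples. The other examples can reduce the variance of an empirical mean, and on some graphs its tails, but in the worst case over classification problems they cannot replace a single additional independent example.

For distribution-free learning on arbitrary graphs, our results determine the threshold only up to a polynomial. Up to logarithmic factors, the best exponent of $\alpha(G)$ in Theorem~\ref{th:vc}(i) lies between $3/2$ and $3$ for $\log|\cH|$, and between $1$ and $3$ for the VC dimension. Finding these two exponents, and the dependence of the minimax risk on the accuracy below the threshold, remains open.

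\end{document}
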